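\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\scshape A short proof of the global identifiability conditions for misclassified logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary outcomes taken from health records or diagnostic tests are often recorded with error, at rates that the analyst does not know. Duan, Ning, Shi, Carroll, Cai and Chen gave necessary and sufficient conditions under which a logistic regression model with such an outcome is globally identifiable. We give a short, self-contained proof of their theorem. Their three conditions amount to one: the covariates with non-zero coefficients must allow three successive steps within their support. Sufficiency follows by taking these steps in a suitable order and applying the mean value theorem, which forces a quadratic to have three roots. Necessity follows from the intermediate value theorem. The proof covers any number of discrete or continuous covariates, and includes perfect sensitivity or specificity.
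\end{abstract}

\section{Introduction}

Logistic regression is routinely fitted to outcomes that are only surrogates for the status of interest. Ignoring the misclassification biases the estimated associations \citep{neuhaus}. When no validation sample is available, the sensitivity and specificity have to be estimated together with the regression coefficients, and one must first ask whether the distribution of the data determines all of these parameters.

Several versions of this question have been studied. \citet{hausman} considered binary response models in which the two error rates sum to less than one and identification comes from the nonlinearity of the link. \citet{xia} treated errors in one direction. More recently, \citet{tomo} allowed a one-sided error rate to depend on the covariates, at least one of which is continuous, and \citet{zhang} gave sufficient conditions for a multiclass model with a sufficiently rich set of features.

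For two unknown error rates and covariates that may take only a few values, the exact conditions are due to \citet[Theorem 3.1]{duan}, and theirs is the only proof of which we are aware. It uses a different argument for each of three conditions. For one covariate, they construct the curve of solutions to three of the model equations, by a technique drawn from the Picard--Lindel\"of theorem, and show that a fourth equation is monotone along it. For two covariates, they carry out a further monotonicity analysis, split according to the spacing of the support. For three covariates, they solve a pair of polynomial equations explicitly.

In this paper, we prove the sufficiency of all three conditions by a single argument, which neither constructs a solution curve nor solves the model equations. Its ingredients are familiar. Misclassification can be absorbed into the link function \citep{neuhaus}, and the slope of a logistic curve is a quadratic function of its height \citep{verhulst}. Counting zeros with the mean value theorem is standard in the theory of Chebyshev systems \citep{karlin}. From \citet{duan} we retain the plan of finding the error rates on a small part of the support and then reading off the coefficients. What we add is a choice of the order in which the covariates are increased, explained in Remark~\ref{rem}, and a direct construction for necessity.

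\section{Background}

Suppose that a binary outcome $Y$ follows a logistic regression on $x=(x_1,\dots,x_p)^T$, with intercept $\beta_0$ and coefficients $\beta=(\beta_1,\dots,\beta_p)^T$. Only a surrogate $S$ is recorded. Its sensitivity $\alpha_1=\Pr(S=1\mid Y=1)$ and specificity $\alpha_2=\Pr(S=0\mid Y=0)$ do not depend on $x$. Writing $a=1-\alpha_2$ and $c=\alpha_1$, we have
\begin{equation}\label{model}
\pi(x)=\Pr(S=1\mid x)=a+(c-a)\frac{\exp(\beta_0+x^T\beta)}{1+\exp(\beta_0+x^T\beta)}.
\end{equation}
The parameter $\theta=(\alpha_1,\alpha_2,\beta_0,\beta)$ ranges over
\[
\Theta=\{\theta\in[0,1]^2\times\R^{p+1}:\alpha_1+\alpha_2>1\},
\]
so the only constraint is $0\le a<c\le1$.

Inverting \eqref{model}, we see that it says precisely that $a<\pi(x)<c$ and
\begin{equation}\label{link}
g\{\pi(x)\}=\beta_0+x^T\beta,\qquad\text{where}\quad g(t)=\log(t-a)-\log(c-t).
\end{equation}
On $(a,c)$ the link $g$ satisfies
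\begin{equation}\label{quad}
g'(t)=\frac1{q(t)}>0,\qquad\text{where}\quad q(t)=\frac{(t-a)(c-t)}{c-a}.
\end{equation}
The two misclassification parameters $a$ and $c$ are thus the roots of the quadratic $q$.

As in \citet{duan}, the support of $x$ is a product $\D=\D_1\times\dots\times\D_p$, where each $\D_j\subseteq\R$ has at least two elements and may be infinite. Two points of $\Theta$ are \emph{equivalent} if they give the same function $\pi$ on $\D$. Because $\pi$ is continuous, it makes no difference whether we require equality on the support or almost surely. A point $\theta$ is \emph{globally identifiable} if no other point of $\Theta$ is equivalent to it.

\section{Global Identifiability of the Misclassified Model}

Fix $\theta\in\Theta$, and call the $j$th covariate \emph{active} if $\beta_j\ne0$. Starting from its lowest value, a covariate with $n$ values can be increased $n-1$ times. The total number of steps available to the active covariates is therefore
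\[
N=\sum_{j\ge1:\ \beta_j\ne0}\bigl(|\D_j|-1\bigr)\in\{0,1,2,\dots,\infty\}.
\]
The following two lemmas show that this number decides identifiability.

\begin{lemma}\label{lem1}
If $N\ge3$, every point of $\Theta$ equivalent to $\theta$ has the same sensitivity and specificity as $\theta$.
\end{lemma}

\begin{remark}[Reordering the steps]\label{rem}
Let $\tilde\theta$ be equivalent to $\theta$, with quadratic $\tilde q$. Somewhere during each step in an active covariate $x_j$, the ratio $q/\tilde q$ equals $\tilde\beta_j/\beta_j$. If all three steps use the same covariate, then $q/\tilde q$ takes one value three times, so the two quadratics are proportional. Steps in different covariates may give different values. However, on a product support we can take those steps in any order, and a suitable order leads to the same conclusion.
\end{remark}

\begin{lemma}\label{lem2}
If $N\le2$, infinitely many points of $\Theta$ are equivalent to $\theta$.
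\end{lemma}

Lemma~\ref{lem2} includes the case of exactly two active covariates, both binary. \citet{duan} refer this case to their Lemma 2, but the necessity proof given there treats only models with at most one active covariate.

Together, the lemmas give the full characterization.

\begin{thm}[\citealp{duan}]\label{main}
In model \eqref{model}, a point $\theta\in\Theta$ is globally identifiable if and only if $N\ge3$, that is, if and only if at least one of the following holds:
\begin{enumerate}
\item some active covariate takes four or more values;
\item two distinct covariates are active, and one of them takes three or more values;
\item three distinct covariates are active.
\end{enumerate}
\end{thm}

All proofs are in Section~\ref{proofs}. The conditions concern $\theta$ alone. Competing parameters range over the whole of $\Theta$, and their coefficients may vanish or have either sign.

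\section{Discussion}

The proof of Lemma~\ref{lem1} uses only a grid $E_1\times\dots\times E_p$ of four, six or eight points. The sufficiency argument therefore applies unchanged to any support, product or not, that contains such a grid and does not lie in a hyperplane. It does depend on the logistic link, through the fact that $1/g'$ is quadratic, and we make no claim about other links. The hypothesis tests developed by \citet{duan} are separate from their identifiability theorem and are not considered here.

\section{Proofs}\label{proofs}

Changing the sign of a covariate and of its coefficient maps $\Theta$ onto itself and preserves equivalence. We may therefore assume that $\beta_j>0$ for every active covariate of the given $\theta$. Then $\pi$ is strictly increasing in each active covariate.

\subsection{Lemma \ref{lem1}}

Let $\tilde\theta$ be equivalent to $\theta$, mark its quantities with a tilde, and put $r_j=\tilde\beta_j/\beta_j$ for active $j$. Since $N\ge3$, we can choose non-empty finite sets $E_j\subseteq\D_j$, each a single point when $j$ is inactive, with $\sum_j(|E_j|-1)=3$. List each index $j$ exactly $|E_j|-1$ times. This gives active indices $j_1,j_2,j_3$, possibly with repetitions, which we number so that $r_{j_1}\le r_{j_2}\le r_{j_3}$. We show that the polynomial
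\[
Q=q-r_{j_2}\,\tilde q
\]
is identically zero.

Let $(k_1,k_2,k_3)$ be any rearrangement of $(j_1,j_2,j_3)$. Start at $x^{(0)}=(\min E_1,\dots,\min E_p)^T$, and obtain $x^{(i)}$ from $x^{(i-1)}$ by raising coordinate $k_i$ to the next element of $E_{k_i}$, for $i=1,2,3$. These points belong to $\D$. The values $\pi_i=\pi(x^{(i)})$ are strictly increasing and lie in both $(a,c)$ and $(\tilde a,\tilde c)$. By \eqref{link}, Cauchy's mean value theorem and \eqref{quad}, there are $t_i\in(\pi_{i-1},\pi_i)$ such that
\[
r_{k_i}=\frac{\tilde g(\pi_i)-\tilde g(\pi_{i-1})}{g(\pi_i)-g(\pi_{i-1})}
=\frac{\tilde g'(t_i)}{g'(t_i)}=\frac{q(t_i)}{\tilde q(t_i)}.
\]
Hence $t_1<t_2<t_3$ and, because $\tilde q(t_i)>0$, the sign of $Q(t_i)$ is that of $r_{k_i}-r_{j_2}$.

Since $Q$ has degree at most two, it is convex or concave. If it is convex, take the order $(j_1,j_3,j_2)$, which gives
\[
Q(t_1)\le0,\qquad Q(t_2)\ge0,\qquad Q(t_3)=0.
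\]
Write $t_2=\lambda t_1+(1-\lambda)t_3$ with $0<\lambda<1$. Convexity yields $0\le Q(t_2)\le\lambda Q(t_1)\le0$, so $Q$ vanishes at all three points. If $Q$ is concave, take the order $(j_3,j_1,j_2)$ and apply the same reasoning to $-Q$.

In either case $Q$ has three distinct roots, so $q=r_{j_2}\tilde q$ identically. Thus $\tilde a<\tilde c$ are the roots of $q$, which means that $\tilde a=a$ and $\tilde c=c$. \qed

\subsection{Lemma \ref{lem2}}

We keep the coefficients of the inactive covariates at zero and delete these covariates from $\D$, which then becomes finite. Let $m$ and $M$ be the minimum and maximum of $\pi$ on $\D$, so that $a<m\le M<c$. By \eqref{link}, a pair $\tilde a\in(a,m)$, $\tilde c\in(M,c)$ extends to a point of $\Theta$ equivalent to $\theta$ whenever
\begin{equation}\label{affine}
x\longmapsto\log\{\pi(x)-\tilde a\}-\log\{\tilde c-\pi(x)\}
\end{equation}
agrees on $\D$ with an affine function. If $N\le1$, then $\D$ has at most two points and every pair works.

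If $N=2$, then $\D$ consists of three points $d_1<d_2<d_3$ on a line, or of the four corners of a rectangle. In both cases a function $F$ on $\D$ is affine exactly when it satisfies one linear equation $\sum_x w_xF(x)=0$. On the line, the weights are $d_3-d_2$, $d_1-d_3$ and $d_2-d_1$. On the rectangle, they are $1$ at the lowest and highest corners and $-1$ at the other two. In each case $m$ and $M$ are attained at one point each, and these two points have positive weight.

It follows that \eqref{affine} is affine exactly when $A(\tilde a)=C(\tilde c)$, where
\[
A(s)=\sum_x w_x\log\{\pi(x)-s\}\quad(s<m),\qquad
C(s)=\sum_x w_x\log\{s-\pi(x)\}\quad(s>M).
\]
Both functions are continuous, and $A(a)=C(c)$ by \eqref{link}. Moreover, $A(s)\to-\infty$ as $s\uparrow m$ and $C(s)\to-\infty$ as $s\downarrow M$, because in each sum exactly one term diverges and its weight is positive. For every $K<A(a)$, the intermediate value theorem now gives $\tilde a\in(a,m)$ and $\tilde c\in(M,c)$ with $A(\tilde a)=K=C(\tilde c)$. Different values of $K$ give different pairs. \qed

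\subsection{Theorem \ref{main}}

Each of conditions 1--3 implies $N\ge3$, since every $\D_j$ has at least two elements. Conversely, if $N\ge3$, then condition 1, 2 or 3 holds according as there are one, two or at least three active covariates.

\medskip
\noindent\textit{Sufficiency:} Let $N\ge3$ and let $\tilde\theta$ be equivalent to $\theta$. Lemma~\ref{lem1} gives $(\tilde a,\tilde c)=(a,c)$, so $\tilde\beta_0+x^T\tilde\beta=\beta_0+x^T\beta$ on $\D$ by \eqref{link}. Comparing two points of $\D$ that differ only in coordinate $j$ gives $\tilde\beta_j=\beta_j$ for each $j\ge1$, and then $\tilde\beta_0=\beta_0$. Hence $\tilde\theta=\theta$.

\medskip
\noindent\textit{Necessity:} If $N\le2$, Lemma~\ref{lem2} shows that $\theta$ is not globally identifiable. \qed

\end{document}
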